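# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR ROBUST LOCAL POLYNOMIAL REGRESSION UNDER MIXING

Claude

*Autonomous unpublished manuscript*

*Abstract:* Let $(X_j,Y_j)$ be a strictly stationary sequence that is ρ-mixing or strongly mixing at a suitable summable rate. We give a short proof of the theorem of Jiang and Mack (2001) that the local polynomial M-estimator of the regression function is consistent and asymptotically normal at an interior point. Two telescoping sums reduce the central limit step to a covariance bound, and one linearization then yields the estimator and its limit law. No blocks are used, and the original conditions on block lengths and on continuity of the error distribution are dropped. We keep the other smoothness and moment assumptions, and state three requirements that the original proof uses but the printed theorem omits: centering of the score near the point, local uniform integrability of its derivative, and a match between the moment and strong mixing exponents. Examples show that the theorem is false if any of the three is deleted.

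*Key words and phrases:* Characteristic function, local M-estimator, local polynomial regression, mixing condition, one-step, telescoping sum.

## 1. Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ are consecutive observations of a strictly stationary process, and that $m(x)=E(Y|X=x)$ and its first $p$ derivatives are wanted at a point $x_0$. Take a kernel $K$, a bandwidth $h=h_n$, and a loss $\zeta$ with derivative $\psi$. The *local polynomial M-estimator* is a stationary point in $\mathbf a=(a_0,\dots,a_p)^T$ of

$$\sum_{j=1}^n\zeta\Big(Y_j-\sum_{k=0}^pa_k(X_j-x_0)^k\Big)K\Big(\frac{X_j-x_0}{h}\Big),\tag{1.1}$$

that is, a solution of

$$\sum_{j=1}^n\psi\Big(Y_j-\sum_{k=0}^pa_k(X_j-x_0)^k\Big)K\Big(\frac{X_j-x_0}{h}\Big)(X_j-x_0)^\ell=0,\qquad \ell=0,\dots,p.\tag{1.2}$$

Its target is $\mathbf a(x_0)=(m(x_0),\dots,m^{(p)}(x_0)/p!)^T$.

Masry and Fan (1997) obtained the limit law for quadratic loss and mixing data, and Fan and Jiang (2000) treated robust losses for independent data. Jiang and Mack (2001), henceforth JM, combined the two settings in their Theorem 3.1, which requires neither a convex $\zeta$ nor a bounded $\psi$. Their proof establishes consistency by expanding (1.1), and then normality by expanding (1.2). For the central limit theorem it appeals to the argument of Masry and Fan, which separates big and small blocks and truncates the summands. Bahadur representations under other assumptions were later given by Cheng and De Gooijer (2009) and Kong, Linton and Xia (2010).

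Lindeberg's method is the known alternative to blocking; see Rio (1995), Dedecker (1998), Coulon-Prieur and Doukhan (2000) and Neumann (2013). El Machkouri (2011) used it for kernel density estimators of strongly mixing fields, asking of the bandwidth only that it vanish while the effective sample size diverges. In that approach a test function is expanded to second order, and the dependence is removed from the linear and quadratic terms separately. Closest to our argument is Lemma 3 of Bardet, Doukhan, Lang and Ragache (2008). It bounds the error in the characteristic function by covariances between an exponential of the past and an exponential of the present.

In the present paper the exponential of the past is telescoped a second time. Every resulting covariance is between two variables that vanish unless the corresponding design points lie within $h$ of $x_0$. It therefore obeys the same bound as the covariance of two summands. The estimate that controls the variance thus proves the central limit theorem too, with no blocks, no truncation of $\psi$, and no Taylor expansion for the dependent sum.

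The ingredients have precedents. The first telescoping is that of Bardet et al., the second is familiar from the work of Rio and Dedecker, and the inequality they produce resembles that of Newman (1980) for associated variables. The covariance estimate follows Masry and Fan. The simplification comes from combining them in this way, and from locating the root on a shrinking ball, so that one expansion replaces the two in JM. Apart from elementary probability, the proof uses only Davydov's covariance inequality and Lyapunov's theorem for independent variables.

Read literally, the printed theorem is false, because it omits three requirements on which its proof relies. We prove it with these supplied and with its conditions (B3) and (B4) removed. Section 2 lists the assumptions and Section 3 states the theorem. Section 4 draws a consequence for one-step estimators. Section 5 gives a counterexample for each omitted requirement. The proofs are in the Appendix and do not depend on Section 5.

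## 2. Notations and Assumptions

Write $\varepsilon_j=Y_j-m(X_j)$, let $f$ be the density of $X_j$, and let $x_0$ be interior to its support. Put

$$g(x)=E[\psi(\varepsilon)|X=x],\quad \Gamma_1(x)=E[\psi'(\varepsilon)|X=x],\quad \Gamma_2(x)=E[\psi^2(\varepsilon)|X=x].$$

With $\mathbf z(u)=(1,u,\dots,u^p)^T$, set $U_j=(X_j-x_0)/h$, $K_j=K(U_j)$, $\mathbf z_j=\mathbf z(U_j)$, and

$$\mathbf J_n=\frac1{nh}\sum_{j=1}^n\psi(\varepsilon_j)K_j\mathbf z_j .$$

Let $\mathcal F_{\le j}$ and $\mathcal F_{\ge j}$ be generated by the observations up to time $j$ and from time $j$ on. As usual, $\alpha(\ell)$ is the supremum of $|P(B\cap B')-P(B)P(B')|$ over $j$, $B\in\mathcal F_{\le j}$ and $B'\in\mathcal F_{\ge j+\ell}$. The coefficient $\rho(\ell)$ is the supremum of the absolute correlation between square integrable variables measurable with respect to these two fields. "Near $x_0$" refers to a fixed neighborhood. The labels (A1)-(A7), (B1) and (B2) correspond to those of JM.

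(A1) $K$ is a continuous probability density that vanishes outside $[-1,1]$.

(A2) $m^{(p+1)}$ exists near $x_0$ and is continuous at $x_0$.

(A3) $h\to0$ and $nh\to\infty$.

(A4) $g(x)\to g(x_0)=0$ as $x\to x_0$.

(A5) $f$ is positive and continuous at $x_0$.

(A6) $\psi$ is continuous, with an almost everywhere derivative $\psi'$, of which a Borel version is fixed. Both $\Gamma_1$ and $\Gamma_2$ are positive and continuous at $x_0$. For some $\gamma>0$, $E[|\psi(\varepsilon)|^{2+\gamma}|X=x]$ is bounded near $x_0$.

(A7) With $\omega_\delta(e)=\sup_{|y|\le\delta}|\psi(e+y)-\psi(e)-\psi'(e)y|$, we have $E[\omega_\delta(\varepsilon)|X=x]=o(\delta)$ as $\delta\to0$, uniformly near $x_0$.

(A8) $E[|\psi'(\varepsilon)|1\{|\psi'(\varepsilon)|>M\}|X=x]\to0$ as $M\to\infty$, uniformly near $x_0$.

(B1) Either $\sum_\ell\rho(\ell)<\infty$, or $\sum_\ell\ell^a\alpha(\ell)^b<\infty$ for some $0<b<1$ and $a>b$.

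(B2) The density of $(X_1,X_{1+\ell})$ at $(u,v)$ and $E[\psi^2(\varepsilon_1)+\psi^2(\varepsilon_{1+\ell})|X_1=u,X_{1+\ell}=v]$ are bounded, uniformly in $\ell\ge1$ and in $u,v$ near $x_0$.

The limit law needs two further conditions.

(C1) $E\mathbf J_n=o(h^{p+1}+(nh)^{-1/2})$. This holds, in particular, if $g=0$ near $x_0$.

(C2) If (B1) is met through its second alternative, then $b\le\gamma/(2+\gamma)$.

These assumptions go beyond the printed ones in three places.

1. *Centering.* JM state only $g(x_0)=0$. A conditional mean can be altered at one point at will, so the continuity in (A4) has to be understood. Their Lemma 7.3 moreover gives $\sqrt{nh}\,\mathbf J_n$ a limit with mean zero, which requires at least (C1).
2. *Integrability of $\psi'$.* Their Lemma 7.1 treats $E[\psi'(\varepsilon)^2|X=x]$ as finite and continuous at $x_0$. Condition (A8) is weaker, and is automatic when $\psi'$ is bounded.
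3. *Exponents.* JM take their mixing condition from Masry and Fan (1997), where $b$ is tied to the order of the conditional moment. Condition (C2) restores this tie. It is no restriction when $\psi$ is bounded.

In the other direction, three printed assumptions are not needed for the main theorem. Their (B3) asks for integers $s_n\to\infty$ with $s_n=o(\sqrt{nh})$ such that $\sqrt{n/h}$ times the relevant mixing coefficient at lag $s_n$ tends to zero. Their (B4) asks that the law of $\varepsilon$ given $X=x$ be continuous at $x_0$. Finally, their (A7) also contains the following, which we use only in Section 4.

(A7′) $E[\sup_{|y|\le\delta}|\psi'(\varepsilon+y)-\psi'(\varepsilon)|\,|X=x]\to0$ as $\delta\to0$, uniformly near $x_0$.

## 3. Asymptotic Properties

Let $\mathbf H=\mathrm{diag}(1,h,\dots,h^p)$ and $\beta=m^{(p+1)}(x_0)/(p+1)!$, and define

$$\mathbf S=\int\mathbf z\mathbf z^TK\,du,\quad \mathbf S^*=\int\mathbf z\mathbf z^TK^2du,\quad \mathbf c_p=\int u^{p+1}\mathbf zK\,du,\quad \mathbf A=\Gamma_1(x_0)f(x_0)\mathbf S .$$

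The matrices $\mathbf S$, $\mathbf S^*$ and $\mathbf A$ are positive definite, since a nonzero polynomial has finitely many zeros. In the coordinates $\theta=\mathbf H(\mathbf a-\mathbf a(x_0))$, equations (1.2) read $\mathbf F_n(\theta)=0$, where

$$\mathbf F_n(\theta)=\frac1{nh}\sum_{j=1}^n\psi(\varepsilon_j+R_j-\mathbf z_j^T\theta)K_j\mathbf z_j,\qquad R_j=m(X_j)-\sum_{k=0}^p\frac{m^{(k)}(x_0)}{k!}(X_j-x_0)^k .$$

Following JM, let $\hat\theta=\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))$ be the zero of $\mathbf F_n$ nearest the origin. Break ties lexicographically, and put $\hat\theta=0$ if there is no zero. This choice is measurable, because the zero set is closed and meets a compact set exactly when the minimum of $|\mathbf F_n|$ over that set is zero.

**Theorem 3.1.** *Suppose that* (A1)-(A8), (B1) *and* (B2) *hold. Then $\hat{\mathbf a}(x_0)$ solves* (1.2) *with probability tending to one, and $\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))\xrightarrow{P}0$. If* (C1) *and* (C2) *also hold, then*

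$$\sqrt{nh}\,\Big\{\mathbf H(\hat{\mathbf a}(x_0)-\mathbf a(x_0))-h^{p+1}\big(\beta\mathbf S^{-1}\mathbf c_p+o_p(1)\big)\Big\}\xrightarrow{L}\mathcal N\Big(0,\frac{\sigma^2(x_0)}{f(x_0)}\mathbf S^{-1}\mathbf S^*\mathbf S^{-1}\Big),\tag{3.1}$$

*where $\sigma^2(x_0)=\Gamma_2(x_0)/\Gamma_1^2(x_0)$.*

**Remark 3.1.** JM write the bias as $h^{p+1}\beta\mathbf S^{-1}\mathbf c_p(1+o_p(1))$. This agrees with (3.1) in every coordinate whose leading coefficient is nonzero. Where the coefficient vanishes, the remainder must be read additively, since for large bandwidths the next term of the bias can exceed the noise.

**Remark 3.2.** Removing (B3) enlarges the range of bandwidths. If $\alpha(\ell)$ is of exact order $\ell^{-\kappa}$, then (B3) forces $n^{\kappa-1}h^{\kappa+1}\to\infty$. In Theorem 3.1 the mixing rate places no restriction on $h$.

## 4. One-Step Local M-estimators

The expansion behind Theorem 3.1 also covers the Newton iterate in Theorem 4.1 of JM, and shows that the choice of root is usually immaterial. Put

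$$\mathbf D_n(\theta)=\frac1{nh}\sum_{j=1}^n\psi'(\varepsilon_j+R_j-\mathbf z_j^T\theta)K_j\mathbf z_j\mathbf z_j^T .$$

In our coordinates, one Newton step for (1.2) takes $\theta_0$ to $\theta_1=\theta_0+\mathbf D_n(\theta_0)^{-1}\mathbf F_n(\theta_0)$.

**Theorem 4.1.** *Suppose that* (A1)-(A8), (A7′), (B1) *and* (B2) *hold.*

(i) *If* (C1) *and* (C2) *hold and $\theta_0=O_p(h^{p+1}+(nh)^{-1/2})$, then* (3.1) *holds with $\theta_1$ in place of $\hat\theta$.*

(ii) *If $\psi$ is locally absolutely continuous, then any sequence of zeros $\tilde\theta$ of $\mathbf F_n$ with $\tilde\theta\xrightarrow{P}0$ satisfies $P(\tilde\theta=\hat\theta)\to1$.*

## 5. Illustrations

The following examples satisfy (A1)-(A7) and (B1)-(B4) as printed in JM, yet no sequence of solutions obeys (3.1). In all of them $p=1$, $x_0=0$, $m\equiv0$, $h=n^{-1/5}$ and $K(u)=\frac34(1-u^2)_+$. The $X_j$ are independent and uniform on $[-1,1]$.

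**Example 1.** Condition (C1) is necessary when the other assumptions of Theorem 3.1 hold. To see this, suppose that zeros $\tilde\theta$ obey (3.1), and let $Z$ have the limit law there. Put $r_n=h^{p+1}+(nh)^{-1/2}+|E\mathbf J_n|$, and pass to any subsequence along which $E\mathbf J_n/r_n\to\mu$ and $(nh)^{-1/2}/r_n\to c$. By (3.1), $(\tilde\theta-h^{p+1}\beta\mathbf S^{-1}\mathbf c_p)/r_n$ converges in law to $cZ$. By (6.4) and Lemma 6.3 below, it converges to $\mathbf A^{-1}\mu+cZ$. Hence $\mu=0$ for every such subsequence, which gives (C1).

Now take $\psi(u)=u+u^2-1$ and $\varepsilon_j=(1+X_j)^{1/2}N_j$, with independent standard normal $N_j$ that are independent of the design. Then $\Gamma_1\equiv1$, $\omega_\delta=\delta^2$ and $g(x)=x$. The second coordinate of $E\mathbf J_n$ is $h/10$, so (C1) fails.

**Example 2.** Here (C2) fails. Let $\psi(u)=u$. Take random signs $\eta_i$ and positive integers $L_i$ with $P(L_i\ge k)=k^{-13/4}$, for $i\in\mathbb Z$, all independent of one another and of the design. Put

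$$\varepsilon_j=\sum_{i\le j}\eta_iL_i1\{L_i>j-i\}.$$

For $2\le q<9/4$ we have $\sum_{k\ge0}E[L_0^q1\{L_0>k\}]=EL_0^{q+1}<\infty$. Rosenthal's (1970) inequality, $E|\sum V_i|^q\le C_q\{\sum E|V_i|^q+(\sum EV_i^2)^{q/2}\}$ for independent centered $V_i$, then gives (A6) for $\gamma<1/4$.

The indices $i\le0$ contribute to some $\varepsilon_j$ with $j\ge\ell$ with probability at most $\sum_{k\ge\ell}P(L_0>k)$. Therefore $\alpha(\ell)=O(\ell^{-9/4})$. So (B1) holds with $a=1$ and $b=0.9$, and (B3) holds with $s_n=\lceil n^{1/3}\rceil$.

Since the $K_j$ are independent of each other and of the errors, the first coordinate of $\mathbf J_n$ is $(2n)^{-1}\sum_{j\le n}\varepsilon_j+O_p(n^{-2/5})$. Any zero satisfies $\mathbf J_n=\mathbf D_n(0)\theta$, with $\mathbf D_n(0)=O_p(1)$. Thus (3.1) would give $\sum_{j=1}^n\varepsilon_j=O_p(n^{3/5})$.

However, with probability tending to $1-e^{-1/2}$, some $1\le i\le n/2$ has $L_i\ge n^{4/13}$. The coefficient of $\eta_i$ in $\sum_{j=1}^n\varepsilon_j$ is then at least $n^{8/13}$ for large $n$. By symmetry of $\eta_i$, the sum is at least this large in absolute value with conditional probability at least $1/2$. As $8/13>3/5$, (3.1) is false.

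**Example 3.** Here (A8) fails. Let $\psi$ be odd, continuous and piecewise linear, with $\psi(u)=u$ for $|u|\le5/4$. For $k\ge1$, let it vanish at $2k$ and $2k+1$, with slopes $\sqrt k$ and $-e^k$, respectively, within distance $1/4$ of these points.

The observations are independent, and $\varepsilon$ is symmetric given $X=x$. For $x\ne0$ and $k=\lceil4/|x|\rceil$, let $|\varepsilon|$ equal $2k$ with probability $k^{-1/2}$, equal $2k+1$ with probability $e^{-k}$, and equal $1$ otherwise. For $x=0$ let $|\varepsilon|=1$. Then $g\equiv0$ and $|\psi(\varepsilon)|\le1$. Also $\Gamma_1(x)=\Gamma_2(x)=1-k^{-1/2}-e^{-k}\to1$ as $x\to0$, and the expressions in (A7) and (A7′) vanish for $\delta<1/4$.

The probability that a slope $-e^k$ is observed in the window is at most $ne^{-4/h}\to0$. With these terms deleted, $\mathbf D_n(0)$ has mean tending to $2\mathbf A$ and entries of variance $O(n^{-1}h^{-3/2})$. Hence $\mathbf D_n(0)\xrightarrow{P}2\mathbf A$. Since $\mathbf F_n(\theta)=\mathbf J_n-\mathbf D_n(0)\theta$ for $|\theta|\le1/8$, every consistent root has one quarter of the covariance in (3.1).

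Consistency itself can fail. Make $\psi$ equal to $1$ on $[3/4,5/4]$, change the slope $-e^k$ to $e^k$, and move the mass at $\pm2k$ to $\pm1$. Then $\Gamma_1=1$ and $\Gamma_2=1-e^{-k}$ off the origin, and both extend continuously to it. The printed hypotheses for consistency, which do not include (B4), therefore hold. But with probability tending to one, $\mathbf F_n(\theta)=\mathbf J_n\neq0$ for all $|\theta|\le1/8$.

## 6. Appendix

Assume (A1)-(A8), (B1) and (B2) throughout, and let $n$ be large. The letter $C$ denotes constants that do not depend on $n$ or on time indices. Put $I_j=1\{|U_j|\le1\}$. For complex variables, $\mathrm{cov}(V,V')=E(VV')-EV\,EV'$.

If $G(x)=E[\phi(\varepsilon)|X=x]$, and $w$ is bounded, measurable and zero outside $[-1,1]$, then

$$h^{-1}E[\phi(\varepsilon_1)w(U_1)]=\int_{-1}^1G(x_0+hu)f(x_0+hu)w(u)\,du.\tag{6.1}$$

The right side is bounded if $G$ is bounded near $x_0$. It tends to $G(x_0)f(x_0)\int w$ if $G$ is continuous at $x_0$.

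We use Davydov's (1968) inequality in the form of Corollary A.2 of Hall and Heyde (1980). If real $V$ and $V'$ are measurable with respect to $\mathcal F_{\le j}$ and $\mathcal F_{\ge j+\ell}$, and $q>2$, then $|\mathrm{cov}(V,V')|\le8\alpha(\ell)^{1-2/q}\|V\|_q\|V'\|_q$.

**Lemma 6.1.** *Let $W_j=I_j$ or, if* (C2) *holds, $W_j=(1+|\psi(\varepsilon_j)|)I_j$. Let $c_n(\ell)$ be the supremum of $|\mathrm{cov}(V,V')|$ over all $j$ and all complex $V,V'$, measurable with respect to $\mathcal F_{\le j}$ and $\mathcal F_{\ge j+\ell}$, such that $|V|\le W_j$ and $|V'|\le W_{j+\ell}$. Then $\sum_{\ell\ge1}c_n(\ell)=o(h)$.*

**Proof.** By (6.1), (B2) and the inequality $(1+|s|)(1+|t|)\le2+s^2+t^2$,

$$c_n(\ell)\le E(W_1W_{1+\ell})+(EW_1)^2\le Ch^2 .$$

So the lags $\ell\le d$ contribute $o(h)$ whenever $d=d_n=o(1/h)$. For larger lags we apply the mixing inequalities to real and imaginary parts.

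In the ρ-mixing case take $d=h^{-1/2}$. Since $c_n(\ell)\le4\rho(\ell)EW_1^2\le Ch\rho(\ell)$, the lags $\ell>d$ contribute $o(h)$.

In the strongly mixing case take $d=h^{-b/a}$ and $q=2/(1-b)$. Condition (C2) says that $q\le2+\gamma$, so $EW_1^q\le Ch$ for either choice of $W_j$. For $\ell>d$, Davydov's inequality gives $c_n(\ell)\le Ch^{1-b}\alpha(\ell)^b\le Ch\,\ell^a\alpha(\ell)^b$. These lags again contribute $o(h)$, by (B1). ∎

**Lemma 6.2.** *Let $\phi$ be $\psi$ or $\psi'$, with $G$ and $w$ as in* (6.1). *Then*

$$\frac1{nh}\sum_{j=1}^n\phi(\varepsilon_j)w(U_j)\xrightarrow{P}G(x_0)f(x_0)\int w .$$

*In particular, $\mathbf J_n\xrightarrow{P}0$.*

**Proof.** The mean converges to the stated limit by (6.1). Split $\phi$ according to whether $|\phi|\le M$. For fixed $M$, Lemma 6.1 with $W_j=I_j$ shows that the bounded part of the average has variance $O(1/(nh))$. By (6.1) and (A6) or (A8), the $L^1$ norm of the other part tends to zero as $M\to\infty$, uniformly in large $n$. ∎

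**Lemma 6.3.** *Under* (C2), $\sqrt{nh}\,(\mathbf J_n-E\mathbf J_n)\xrightarrow{L}\mathcal N(0,\Gamma_2(x_0)f(x_0)\mathbf S^*)$.

**Proof.** Fix a nonzero $\mathbf t\in\mathbb R^{p+1}$ and put

$$\xi_j=(nh)^{-1/2}\psi(\varepsilon_j)K_j\mathbf t^T\mathbf z_j,\qquad T_k=\xi_1+\dots+\xi_k,\qquad V_j=e^{i\xi_j}-1,$$

with $T_0=0$. We have the two identities

$$Ee^{iT_k}=Ee^{iT_{k-1}}\,Ee^{i\xi_k}+\mathrm{cov}(e^{iT_{k-1}},V_k),\qquad e^{iT_{k-1}}=1+\sum_{j<k}e^{iT_{j-1}}V_j .$$

Iterate the first, using $|Ee^{i\xi_k}|\le1$, and substitute the second. This gives

$$\big|Ee^{iT_n}-(Ee^{i\xi_1})^n\big|\le\sum_{1\le j<k\le n}\big|\mathrm{cov}(e^{iT_{j-1}}V_j,V_k)\big|.\tag{6.2}$$

The variable $e^{iT_{j-1}}V_j$ is $\mathcal F_{\le j}$-measurable, and

$$|e^{iT_{j-1}}V_j|=|V_j|\le|\xi_j|\le C(nh)^{-1/2}(1+|\psi(\varepsilon_j)|)I_j .$$

By Lemma 6.1, the right side of (6.2) is at most $Ch^{-1}\sum_\ell c_n(\ell)\to0$.

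Multiplying by $e^{-inE\xi_1}$, we see that $Ee^{i(T_n-ET_n)}$ has the same limit as it would for independent copies of $\xi_1$. By (6.1),

$$nE\xi_1^2\to v:=\Gamma_2(x_0)f(x_0)\mathbf t^T\mathbf S^*\mathbf t,\qquad n(E\xi_1)^2=O(h),\qquad nE|\xi_1|^{2+\gamma}=O((nh)^{-\gamma/2}).$$

Lyapunov's theorem shows that this limit is $e^{-v/2}$. Since $T_n=\sqrt{nh}\,\mathbf t^T\mathbf J_n$ and $\mathbf t$ is arbitrary, the lemma follows. ∎

**Proof of Theorem 3.1.** Let $r_n\to0$ be any nonrandom sequence with $r_n\ge h^{p+1}$ and $\mathbf J_n=O_p(r_n)$. One exists because $\mathbf J_n\xrightarrow{P}0$. Put

$$\theta_n^*=\mathbf A^{-1}\mathbf J_n+h^{p+1}\beta\mathbf S^{-1}\mathbf c_p=O_p(r_n).$$

*Linearization.* By (A2), $R_j=h^{p+1}(\beta U_j^{p+1}+o(1))$ on $\{I_j=1\}$, where the $o(1)$ has a nonrandom bound independent of $j$. Fix $M$. If $|\theta|\le Mr_n$ and $I_j=1$, then $|R_j-\mathbf z_j^T\theta|\le\delta_n:=C(1+M)r_n$. Hence

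$$\Big|\mathbf F_n(\theta)-\mathbf J_n-\frac1{nh}\sum_{j=1}^n\psi'(\varepsilon_j)(R_j-\mathbf z_j^T\theta)K_j\mathbf z_j\Big|\le\frac C{nh}\sum_{j=1}^n\omega_{\delta_n}(\varepsilon_j)I_j.\tag{6.3}$$

The right side does not involve $\theta$, and has mean $o(r_n)$ by (A7) and (6.1).

Apply Lemma 6.2 with $\phi=\psi'$ to the entries of $K\mathbf z\mathbf z^T$ and $u^{p+1}K\mathbf z$. The $o(1)$ in $R_j$ is harmless, since $(nh)^{-1}\sum_j|\psi'(\varepsilon_j)|I_j$ has bounded mean by (A8). The average on the left of (6.3) is therefore $h^{p+1}\beta\mathbf A\mathbf S^{-1}\mathbf c_p-\mathbf A\theta+o_p(r_n)$, uniformly on the ball. Thus, for each fixed $M$,

$$\Delta_n(M):=\sup_{|\theta|\le Mr_n}\big|\mathbf F_n(\theta)-\mathbf A(\theta_n^*-\theta)\big|=o_p(r_n).\tag{6.4}$$

*The root.* Let $\lambda>0$ be the smallest eigenvalue of $\mathbf A$. Given $\eta>0$, we can choose $M$ so that, for all large $n$, the event

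$$|\mathbf A\theta_n^*|+\Delta_n(M)<\lambda Mr_n$$

has probability at least $1-\eta$. On this event, every $\theta$ with $|\theta|=Mr_n$ satisfies

$$\theta^T\mathbf F_n(\theta)\le Mr_n\big(|\mathbf A\theta_n^*|+\Delta_n(M)-\lambda Mr_n\big)<0 .$$

The criterion (1.1) is continuously differentiable in $\theta$, with gradient $-nh\,\mathbf F_n$. It therefore decreases as one moves radially inward from any point of this sphere. Its minimum over the closed ball is attained in the interior, at a zero of $\mathbf F_n$.

So on this event $\hat\theta$ is a zero with $|\hat\theta|\le Mr_n$, and (6.4) gives $\lambda|\hat\theta-\theta_n^*|\le\Delta_n(M)$. Since $\eta$ is arbitrary, a zero exists with probability tending to one, and

$$\hat\theta=\mathbf A^{-1}\mathbf J_n+h^{p+1}\beta\mathbf S^{-1}\mathbf c_p+o_p(r_n).\tag{6.5}$$

In particular, $\hat\theta\xrightarrow{P}0$.

*The limit law.* Under (C1) and (C2), Lemma 6.3 allows us to take $r_n=h^{p+1}+(nh)^{-1/2}$, and $E\mathbf J_n=o(r_n)$. Write the sum of $\mathbf A^{-1}E\mathbf J_n$ and the remainder in (6.5) as $r_n\mathbf e_n$, where $\mathbf e_n=o_p(1)$. Then

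$$\sqrt{nh}\,\big\{\hat\theta-h^{p+1}(\beta\mathbf S^{-1}\mathbf c_p+\mathbf e_n)\big\}=\mathbf A^{-1}\sqrt{nh}\,(\mathbf J_n-E\mathbf J_n)+\mathbf e_n .$$

By Lemma 6.3, the right side converges to the centered normal law with covariance $\Gamma_2(x_0)f(x_0)\mathbf A^{-1}\mathbf S^*\mathbf A^{-1}$. This is (3.1). ∎

**Proof of Theorem 4.1.** Let $\delta_n\to0$ be nonrandom. For $|\theta|\le\delta_n$, replacing $\psi'(\varepsilon_j+R_j-\mathbf z_j^T\theta)$ by $\psi'(\varepsilon_j)$ changes $\mathbf D_n(\theta)$ by at most

$$\frac C{nh}\sum_{j=1}^nI_j\sup_{|y|\le C(\delta_n+h^{p+1})}|\psi'(\varepsilon_j+y)-\psi'(\varepsilon_j)|.$$

This has mean $o(1)$ by (A7′) and (6.1). Lemma 6.2 then gives

$$\sup_{|\theta|\le\delta_n}\|\mathbf D_n(\theta)-\mathbf A\|\xrightarrow{P}0.\tag{6.6}$$

For (i), take $r_n=h^{p+1}+(nh)^{-1/2}$. By (6.4) and (6.6),

$$\theta_1=\theta_0+(\mathbf A+o_p(1))^{-1}\{\mathbf A(\theta_n^*-\theta_0)+o_p(r_n)\}=\theta_n^*+o_p(r_n).$$

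This is (6.5) for $\theta_1$, and the last step of the preceding proof applies.

For (ii), choose $\delta_n\to0$ so that $|\tilde\theta|\le\delta_n$ and $|\hat\theta|\le\delta_n$ with probability tending to one. When both are zeros, absolute continuity gives

$$0=\mathbf F_n(\hat\theta)-\mathbf F_n(\tilde\theta)=\Big\{\int_0^1\mathbf D_n\big(\hat\theta+s(\tilde\theta-\hat\theta)\big)\,ds\Big\}(\tilde\theta-\hat\theta).$$

By (6.6), the matrix in braces is invertible with probability tending to one. ∎

## References

Bardet, J.-M., Doukhan, P., Lang, G. and Ragache, N. (2008). Dependent Lindeberg central limit theorem and some applications. *ESAIM Probab. Statist.* **12**, 154-172.

Cheng, Y. and De Gooijer, J. G. (2009). Bahadur representation for the nonparametric M-estimator under α-mixing dependence. *Statistics* **43**, 443-462.

Coulon-Prieur, C. and Doukhan, P. (2000). A triangular central limit theorem under a new weak dependence condition. *Statist. Probab. Lett.* **47**, 61-68.

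Davydov, Yu. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13**, 691-696.

Dedecker, J. (1998). A central limit theorem for stationary random fields. *Probab. Theory Related Fields* **110**, 397-426.

El Machkouri, M. (2011). Asymptotic normality of the Parzen-Rosenblatt density estimator for strongly mixing random fields. *Stat. Inference Stoch. Process.* **14**, 73-84.

Fan, J. and Jiang, J. (2000). Variable bandwidth and one-step local M-estimator. *Science in China, Ser. A* **43**, 65-81.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

Jiang, J. and Mack, Y. P. (2001). Robust local polynomial regression for dependent data. *Statist. Sinica* **11**, 705-722.

Kong, E., Linton, O. and Xia, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26**, 1529-1564.

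Masry, E. and Fan, J. (1997). Local polynomial estimation of regression functions for mixing processes. *Scand. J. Statist.* **24**, 165-179.

Neumann, M. H. (2013). A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics. *ESAIM Probab. Statist.* **17**, 120-134.

Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* **74**, 119-128.

Rio, E. (1995). About the Lindeberg method for strongly mixing sequences. *ESAIM Probab. Statist.* **1**, 35-61.

Rosenthal, H. P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* **8**, 273-303.
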